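\documentclass[oneside]{amsart}
\usepackage{amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sp}{\mathbb S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cW}{\mathcal W}
\newcommand{\bS}{\mathbf S}
\newcommand{\bU}{\mathbf U}
\newcommand{\Band}{\operatorname{Band}}
\newcommand{\dft}{\operatorname{def}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\title[Local maxima in mixed spherical models]{Local maxima and the Gibbs measure of mixed spherical spin glasses -- beyond the perturbative regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ben Arous, Subag and Zeitouni proved, for a class of 1-RSB spherical models at low temperature, that the Gibbs measure is carried by bands around deep local extrema of the Hamiltonian on an inner sphere, and that every deep valley holds exactly one critical point. We examine how far these two statements extend, for non-quadratic mixtures without external field. The first holds for every such mixture, at all but countably many temperatures below the critical one. The second fails when replica symmetry is fully broken at the top of the overlap range. In that case we prove that, for every small fixed $\rho$, there are at least $\exp(c\rho^6N)$ strictly stable local maxima within distance $\rho\sqrt N$ of every near-ground state.
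\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper concerns the critical points around which the Gibbs measure of a mixed spherical $p$-spin model concentrates. Let $\nu(t)=\sum_{p\ge2}\gamma_p^2t^p$ have radius of convergence larger than $1$. \emph{We assume throughout that $\nu$ is not quadratic}, that is, $\gamma_p\neq0$ for some $p\ge3$. With i.i.d.\ standard Gaussian variables $J^{(p)}_{i_1,\dots,i_p}$, define on the unit ball of $\mathbb R^N$
\[
h(x)=\frac1{\sqrt N}\sum_{p\ge2}\gamma_p\sum_{i_1,\dots,i_p=1}^NJ^{(p)}_{i_1,\dots,i_p}x_{i_1}\cdots x_{i_p},
\qquad \E h(x)h(y)=\frac{\nu(x\cdot y)}N .
\]
The usual Hamiltonian is $Nh(\boldsymbol\sigma/\sqrt N)$. Write $\Sp(Q)=\{x:|x|^2=Q\}$. The Gibbs measure $G_{N,\beta}$ is the probability measure on $\Sp(1)$ with density proportional to $e^{\beta Nh}$. With this sign, the minima of \cite{BSZ} become maxima. Let $q_\beta$ be the largest point in the support of the Parisi measure, and set
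\[
E(Q)=\lim_{N\to\infty}\E\max_{\Sp(Q)}h,\qquad
\cA_\eta(Q)=\{x\in\Sp(Q):h(x)\ge E(Q)-\eta\},
\]
\[
\Band(x,\epsilon)=\{\sigma\in\Sp(1):|(\sigma-x)\cdot x|\le\epsilon\}.
\]
Points of $\cA_\eta(Q)$ with $\eta$ small are called near-ground states.

Extending Subag's work on pure models \cite{Sgeo}, Ben Arous, Subag and Zeitouni \cite{BSZ} showed that $G_{N,\beta}$ concentrates on bands around subexponentially many deep critical points of $h$ on $\Sp(q_\beta)$. They also showed that these points are nearly orthogonal or antipodal, and that each connected component of a deep level set contains exactly one critical point. Their proof needs $\beta$ to be large and $\nu$ to satisfy a second moment condition, Condition~M, which forces one-step replica symmetry breaking (1-RSB).

Later work went in two directions. For general mixtures, Subag \cite{Sfel} and Huang and Sellke \cite{HS} describe heavy bands whose centers are \emph{approximate} maximizers. These centers are not shown to be close to critical points. \emph{Exact} critical points have been reached when the Hessian has a spectral gap: by Dembo and Subag \cite{DS} for generic models with a strict finite RSB condition, and by Sellke \cite{Se} for even models that are not marginal. Under full RSB the Hessian at every near-ground state has no gap \cite{Se}, so a small gradient does not produce a critical point nearby. Belius and Schmidt \cite{BS} match two moments for the number of local maxima in every mixture, but without prescribing their energy or location. In physics, the complexity of full RSB models is computed in \cite{KK}. The arrangement of nearby critical points is studied in \cite{KD}, which leaves the full RSB case open.

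Our main result is a lower bound on the number of stable local maxima near each near-ground state of a full RSB model. It shows that the description of the support in \cite{BSZ} needs neither Condition~M nor large $\beta$. It also shows that, under full RSB, the centers are very far from unique.

\subsection{Main results}
Put $\alpha(t)=\sqrt{\nu''(t)}$. By \cite{CS,JT}, for $Q\in(0,1]$,
\begin{equation}\label{eq:CS}
E(Q)=\min_g\frac12\int_0^Q\Big(\nu''(t)g(t)+\frac1{g(t)}\Big)dt,
\end{equation}
where $g$ ranges over the continuous, positive, concave, non-increasing functions on $[0,Q]$. The minimizer $g_Q$ is unique. We call $Q$
\begin{itemize}
\item \emph{stable}, if $g_Q(Q)\ne1/\alpha(Q)$;
\item \emph{full-RSB}, if $g_Q=1/\alpha$ on $[a_*,Q]$ for some $0<a_*<Q$;
\item \emph{exceptional}, otherwise.
\end{itemize}
There are at most countably many exceptional values (Lemma \ref{lem:var}). If $1/\alpha$ is concave on $[0,1]$, as for $\nu(t)=t^2+t^4/12$, then every $Q$ is full-RSB.

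A critical point of $h$ on $\Sp(Q)$ is a \emph{$\kappa$-stable maximum} if its Riemannian Hessian is at most $-\kappa$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $e^{-cN}$, for some $c>0$ and all large $N$.

\begin{thm}\label{thm:main}
(Lower bound on the local complexity) Let $Q$ be full-RSB. There are $c,C>0$ such that for every small $\rho>0$ there exist $\eta,\kappa>0$ for which the following holds w.o.p. Within distance $\rho$ of every $x\in\cA_\eta(Q)$ there are at least $\exp(c\rho^6N)$ $\kappa$-stable maxima of $h$ on $\Sp(Q)$. They are at mutual distances at least $\rho/8$, and their energies are at least $E(Q)-C\rho^6$.
\end{thm}

The quadratic model must be excluded, since it has only $2N$ critical points. We do not claim that the exponent $6$ is optimal. The next result extends the support statement of \cite[Theorem 2]{BSZ}.

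\begin{thm}\label{thm:support}
(Support of the Gibbs measure) Suppose that $q_\beta>0$ is not exceptional. This is the case for all but countably many $\beta$ with $q_\beta>0$. Then there are $\epsilon_N\to0$ and a random set $\mathcal C$ of non-degenerate local maxima of $h$ on $\Sp(q_\beta)$, with energies within $\epsilon_N$ of $E(q_\beta)$, such that $|\mathcal C|\le e^{\epsilon_NN}$ and
\[
\lim_{N\to\infty}\E\,G_{N,\beta}\Big(\bigcup_{x\in\mathcal C}\Band(x,\epsilon_N)\Big)=1 .
\]
\end{thm}

In \cite{BSZ}, the set $\mathcal C$ consists of all critical points in the energy window, and its size is bounded in expectation. Here it is a selected subfamily. Our last result identifies, up to exceptional values, where the picture of one critical point per valley ends.

\begin{thm}\label{thm:valleys}
(Deep level sets) For small $t,\epsilon>0$ the following hold w.o.p., with $c,C>0$ independent of $t$ and $\epsilon$.
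\begin{enumerate}
\item If $Q$ is stable, every connected component of $\cA_t(Q)$ contains exactly one critical point.
\item If $Q$ is full-RSB, the component of a global maximizer in $\cA_t(Q)$ contains at least $\exp(ct^3N)$ local maxima.
\item If $q_\beta$ is full-RSB, a sample from $G_{N,\beta}$ belongs to $\Band(x,\epsilon)$ for at least $\exp(c\epsilon^6N)$ local maxima $x\in\cA_{C\epsilon^6}(q_\beta)$.
\end{enumerate}
\end{thm}

Part (1) is included for comparison. It is proved in \cite[Section 9]{BSZ} under Condition~M, and in \cite[Corollary 1.5]{Se} for even $\nu$.

\section{Outline of proofs}

\subsection{One near-ground state suffices}
Given a Gibbs sample, the disorder has a log-concave density with respect to the Gaussian law. We deduce in Section \ref{sec:alike} that every rotation invariant Lipschitz statistic of the landscape has almost the same value at all near-ground states. Having many stable maxima nearby can be expressed by such a statistic. It is therefore enough to find one near-ground state with this property.

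\subsection{Critical points on a thin section}
Take a near-ground state $m\in\Sp(Q-\delta)$. As in \cite[Section 7]{BSZ}, the restriction of $h$ to $\{m+w:w\perp m,\ |w|^2=\delta\}$ is a mixed model. It is nearly quadratic, and its complexity is of order $\delta^3$ (Section \ref{sec:moments}). A critical point on this section is critical on $\Sp(Q)$ only if one more equation holds, and that equation fixes its radial derivative. The concavity of $1/\alpha$ in a full-RSB interval is exactly what puts this value on the stable side of the spectral edge.

\subsection{The remaining eigenvalue}
One direction of $\Sp(Q)$ is transversal to the section. The Schur complement of the Hessian in that direction has no term of order $\delta$. The near-optimality of $m$, used at second order, bounds it only by a \emph{positive} multiple of $\delta^2$. In Section \ref{sec:ascent} we construct $m$ by Subag's Hessian algorithm \cite{Salg}, and propagate a sharper bound on the Euclidean Hessian along the path. This reverses the sign (Section \ref{sec:stable}).

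\subsection{A comparison with the perturbative case}
In \cite{BSZ} the moments are computed on the whole sphere at the ground state energy. Here they are computed only on the thin section, where no assumption like Condition~M is needed. The price is that $m$ depends on the disorder. We handle this with a version of the uniform concentration of \cite{Sfel}.

\section{Near-ground states are alike}\label{sec:alike}

All $C^k$ norms are taken on the unit ball, with operator norms for the derivatives. We write $\mathrm{GOE}(v)$ for a symmetric matrix whose entries are independent centered Gaussians, up to symmetry, with variances $(1+\delta_{ij})v/N$. Let $\bS(x)=\nabla^2h(x)|_{x^\perp}$ be the compression of the Euclidean Hessian to $x^\perp$. For fixed $x$ it is $\mathrm{GOE}(\nu''(|x|^2))$. We use four standard facts.

\begin{enumerate}
\item[(F1)] The norm $\|h\|_{C^3}$ is bounded in $L^2$, and is at most some $L=L(\nu)$ w.o.p.\ \cite[Appendix B]{BSZ}. For each $\eta>0$, w.o.p.\ $|\max_{\Sp(t)}h-E(t)|\le\eta$ for all $t\in(0,1]$.
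\item[(F2)] For $f(x)=\sum_p\gamma_p\langle u_p,x^{\otimes p}\rangle$ with symmetric tensors $u_p$, put $\|f\|_\nu^2=\sum_p\|u_p\|_2^2$. Adding $f$ to $h$ shifts the disorder by a vector of length $\sqrt N\|f\|_\nu$. Moreover $\|f\|_{C^3}\le C\|f\|_\nu$.
\item[(F3)] For each $\eta>0$, w.o.p.\ the spectral distribution of $\bS(x)$ is within L\'evy distance $\eta$ of the semicircle law on $[-2\alpha(|x|^2),2\alpha(|x|^2)]$, for all $x\neq0$. This follows from concentration at speed $N^2$ and a net, as in \cite{Salg}.
\item[(F4)] Suppose that $\|f\|_{C^3}\le L$, $x\in\Sp(Q)$, $|\nabla f(x)-\mu x|\le\epsilon$ and $\nabla^2f(x)|_{x^\perp}\le\mu-2\kappa+\epsilon$. For small $\epsilon$, the Riemannian Hessian is at most $-\kappa$ on a ball around $x$ of radius $\rho_0(\kappa,L,Q)$. That ball contains exactly one critical point, and it lies within $2\epsilon/\kappa$ of $x$.
\end{enumerate}

An \emph{observable} is a function $\Phi(f,x)$ of $f\in C^3$ and $x\in\Sp(Q)$ such that
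\[
\Phi(f\circ O^{-1},Ox)=\Phi(f,x)\ \text{ for all }O\in O(N),\qquad|\Phi(f,x)-\Phi(\tilde f,x)|\le\|f-\tilde f\|_{C^2}.
\]
A rotation in the plane of $x$ and $x'$ shows that $|\Phi(f,x)-\Phi(f,x')|\le C\|f\|_{C^3}|x-x'|$.

Let $x_*$ be the maximizer of $h$ on $\Sp(Q)$. It is almost surely unique, up to sign if $\nu$ is even. In that case the sign does not affect $\Phi(h,x_*)$.

\begin{lem}\label{lem:planted}
Let $X$ be sampled from the measure on $\Sp(Q)$ with density proportional to $e^{\beta Nh}$, or let $X=x_*$. There is $c=c(\nu)>0$ such that, for every observable and every $s>0$,
\begin{equation}\label{eq:conc}
\PP\{|\Phi(h,X)-\E\Phi(h,X)|>s\}\le2e^{-cs^2N}.
\end{equation}
Moreover, $\E\|\bS(X)\|\le2\alpha(Q)+o(1)$ as $N\to\infty$.
\end{lem}

\begin{proof}
We may assume that the mixture is finite and $\beta<\infty$. The bounds below are uniform, so at fixed $N$ they pass to the limit in the truncation of the mixture and as $\beta\to\infty$.

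The point $X$ is uniformly distributed. Given $X=x$, the density of the disorder with respect to its Gaussian law is $\exp\{\beta Nh(x)-\log\int e^{\beta Nh}\}$, which is log-concave. A law $\pi$ with a log-concave density relative to a standard Gaussian law $\gamma$ has two properties. First, a $1$-Lipschitz function deviates from its mean by more than $s$ with probability at most $2e^{-s^2/2}$ \cite{Le}. Second, $\E_\pi F(J-\E_\pi J)\le\E_\gamma F(J)$ for convex $F$ \cite{Ha}.

By invariance, the conditional law of $\Phi(h,X)$ does not depend on $x$. The first property and (F2) therefore give \eqref{eq:conc}.

By invariance again, the conditional mean of $\bS(X)$ is $\lambda I$ for some $\lambda$. We have $|\lambda|\le\E\sup_x|\tr\bS(x)|/(N-1)$, which tends to $0$ by (F1) and (F3). The second property gives $\E\|\bS(X)-\lambda I\|\le2\alpha(Q)+o(1)$.
\end{proof}

\begin{prop}\label{prop:alike}
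For every $\epsilon>0$ there is $\eta>0$ such that, for any deterministic sequence of observables, w.o.p.
\[
|\Phi(h,x)-\E\Phi(h,x_*)|\le\epsilon\quad\text{for all }x\in\cA_\eta(Q).
\]
In particular, for small $\eta$, w.o.p.\ $\|\bS(x)\|\le2\alpha(Q)+2\epsilon$ for all $x\in\cA_\eta(Q)$.
\end{prop}

\begin{proof}
Write $\bar\Phi=\E\Phi(h,x_*)$. Let $n$ be uniform on $\Sp(Q)$ and independent of $h$. For $x\in\Sp(Q)$ and $0<r<Q$,
\[
v(r):=\PP\{n\cdot x\ge r\}=(1-r^2/Q^2)^{N/2}e^{o(N)}.
\]
Let $\mathcal B$ be the event that $\|h\|_{C^3}\le L$, that $\max_{\Sp(Q)}h\le E(Q)+\eta$, and that some $x\in\cA_\eta(Q)$ has $|\Phi(h,x)-\bar\Phi|>\epsilon$. Let $\mathcal B_n$ be the same event with the extra requirement $n\cdot x\ge r$. Then $v(r)\PP(\mathcal B)\le\PP(\mathcal B_n)$.

Take $r'<r<Q$ close to $Q$, a small $\lambda>0$, and $2\eta\le\lambda(\nu(r)-\nu(r'))$. Put $\tilde h(y)=h(y)+\lambda\nu(n\cdot y)$. On $\mathcal B_n$, any maximizer $\tilde x$ of $\tilde h$ satisfies $\nu(n\cdot\tilde x)\ge\nu(r')$. Hence $n\cdot\tilde x\ge r'$, after a change of sign if $\nu$ is even. It follows that
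\[
|\Phi(\tilde h,\tilde x)-\bar\Phi|\ge\epsilon-C\sqrt{Q-r'}-C\lambda>\epsilon/2 .
\]
Given $n$, the law of $\tilde h$ has density $\exp\{\lambda Nh(n)-\lambda^2N\nu(Q)/2\}$ with respect to that of $h$. On the image of $\mathcal B_n$ this is at most $e^{C\lambda N}$. So \eqref{eq:conc} gives
\[
v(r)\PP(\mathcal B)\le e^{C\lambda N}\,\PP\{|\Phi(h,x_*)-\bar\Phi|>\epsilon/2,\ |n\cdot x_*|\ge r'\}\le4v(r')e^{C\lambda N-c\epsilon^2N/4}.
\]
Choose $r$, then $r'$ close to $r$ and $\lambda$ small, and then $\eta$. This makes $\PP(\mathcal B)$ exponentially small, and (F1) completes the proof. The last assertion is the case $\Phi(f,x)=\|\nabla^2f(x)|_{x^\perp}\|$.
\end{proof}

\section{Conditional models on sections}\label{sec:sections}

Fix a unit vector $e$ and $m=\sqrt t\,e$. For $w\perp e$, write $\bar w=w/|w|$ and
\begin{equation}\label{eq:dec}
h(se+w)=h_0(s)+h_1(s)\cdot w+Z(s,w),
\end{equation}
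where $Z$ collects the terms of degree at least two in $w$. Terms of different degrees are independent, and
\[
N\,\E Z(s,w)Z(s',w')=K(s,s',w\cdot w'),\qquad K(s,s',v)=\nu(ss'+v)-\nu(ss')-\nu'(ss')v .
\]
We have $\bS:=\bS(m)=\nabla_w^2Z(\sqrt t,0)$. Regression on $\bS$ gives
\begin{equation}\label{eq:dec2}
Z(s,w)=\tfrac12\psi(s)\,w\cdot\bS w+\tilde Z(s,w),\qquad\psi(s)=\nu''(s\sqrt t)/\nu''(t).
\end{equation}
The field $\tilde Z$ is independent of $\mathcal F=\sigma(h_0,h_1,\bS)$, and it vanishes at $m$ together with its first two derivatives. Its covariance function is $\tilde K=K-\frac12\psi(s)\psi(s')\nu''(t)v^2$.

Now fix $w$ as well. Let $\Pi$ be the plane spanned by $e$ and $\bar w$, with coordinates $(s,r)$. Expanding in the variable orthogonal to $\Pi$ shows that the following three objects are independent:
\begin{enumerate}
\item[(G1)] the restriction of $Z$ to $\Pi$, with covariance $K(s,s',rr')/N$;
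\item[(G2)] the vector field $\nabla_{\Pi^\perp}Z$ on $\Pi$, whose coordinates are i.i.d.\ with covariance $\partial_vK(s,s',rr')/N$;
\item[(G3)] the matrix field $\nabla^2_{\Pi^\perp}Z$ on $\Pi$, a GOE field with covariance parameter $\partial_v^2K(s,s',rr')$.
\end{enumerate}
The same holds for $\tilde Z$, with $\tilde K$ in place of $K$.

Call $w_1,\dots,w_k$ \emph{nearly orthogonal} if $|\bar w_i\cdot\bar w_j|\le1/k$ for $i\ne j$. In that case
\begin{equation}\label{eq:bessel}
\sum_{i\le k}(v\cdot\bar w_i)^2\le2|v|^2\quad\text{for all }v.
\end{equation}
The next lemma will allow union bounds over $m$. The idea of using many orthogonal points for this purpose is from \cite{Sfel}.

\begin{lem}\label{lem:boost}
For every $D$ there is $C_D$ with the following property. Condition on $\mathcal F$, and suppose that $h$ lies in a set $\mathcal E$ with conditional probability at least $e^{-N}$. Then, with conditional probability at least $1-e^{-DN}$, there is a function $f$ such that $h-f\in\mathcal E$ and, among any $k$ nearly orthogonal vectors $w_i$ with $|m+w_i|\le1$, at least one satisfies
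\[
\big(|f|+|\nabla f|+\|\nabla^2f\|\big)(m+w_i)\le C_D/\sqrt k .
\]
\end{lem}

\begin{proof}
By Gaussian isoperimetry, with the stated probability $h-f\in\mathcal E$ for some $f$ in the Cameron--Martin space of $\tilde Z$ with $\|f\|_\nu\le\sqrt2+\sqrt{2D}$. Such an $f$ vanishes at $m$ together with its first two derivatives.

Write $f$ as in (F2), and let $u_p[w]$ be the contraction of $u_p$ with $w$ in one index. By \eqref{eq:bessel}, some $i$ satisfies $\sum_p\|u_p[w_i]\|_2^2\le2\|f\|_\nu^2/k$. The directional derivative $\partial_{w_i}f=\sum_pp\gamma_p\langle u_p[w_i],x^{\otimes(p-1)}\rangle$ then has $C^2$ norm at most $C\|f\|_\nu/\sqrt k$. Integrate it from $m$ to $m+w_i$.
\end{proof}

Hessians will be bounded by the following lemma, proved in Appendix \ref{app:block}. Recall that for $0<\zeta<A^{-1/2}$, the Stieltjes transform of the semicircle law of variance $A$ equals $\zeta$ at $\omega=A\zeta+1/\zeta$.

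\begin{lem}\label{lem:block}
Fix such $A,\zeta,\omega$, a number $v\ge0$, and a $j\times j$ covariance matrix $\Sigma$ with $j\le2$. Let $W$ be $\mathrm{GOE}(v)$ of size $N-2$. Let $Y$ be an independent $(N-2)\times j$ matrix with i.i.d.\ centered Gaussian rows of covariance $\Sigma/N$. For all $\epsilon,C>0$ there is $\eta>0$ with the following property. If $T,V,S$ are deterministic with norms at most $C$, the spectral distribution of $S$ is $\eta$-close to the semicircle law of variance $A$, and
\[
\begin{pmatrix}T+\zeta\Sigma&V^T\\V&S-\omega\end{pmatrix}\le\eta,
\]
then w.o.p., uniformly in $T,V,S$,
\[
\begin{pmatrix}T&(V+Y)^T\\V+Y&S+W-\omega-v\zeta\end{pmatrix}\le\epsilon .
\]
\end{lem}

From now on, $o_\eta(1)$ denotes an error that can be made as small as we wish by taking a tolerance $\eta$ small and then $N$ large, with all other parameters fixed.

\section{The Euclidean Hessian at a near-ground state}\label{sec:ascent}

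In Sections \ref{sec:ascent}--\ref{sec:stable}, $Q$ is full-RSB. On $[a_*,Q]$ the function $1/\alpha=g_Q$ is concave, which means that $2\nu''\nu''''\ge3(\nu''')^2$. Together with Lemma \ref{lem:var}, this gives
\begin{equation}\label{eq:frsb}
E'=\alpha,\qquad\alpha'>0,\qquad\chi:=\nu''''-(\nu''')^2/\nu''\ge0\qquad\text{on }[a_*,Q].
\end{equation}
Let $t\in(a_*,Q)$. By (F1), each $x\in\cA_\eta(t)$ maximizes $h(y)-E(|y|^2)$ up to an error $2\eta$, over a fixed Euclidean neighborhood. By Taylor's formula, w.o.p.\ all such $x$ satisfy
\begin{equation}\label{eq:taylor}
|\nabla h(x)-2\alpha(t)x|=o_\eta(1),\qquad\nabla^2h(x)\le2\alpha(t)+4\alpha'(t)xx^T+o_\eta(1).
\end{equation}
We need to lower the coefficient of $xx^T$, at a much smaller cost in the multiple of the identity. Fix $a_*<a_0<a<Q$ and $0<\zeta<1/\alpha(a)$. For $t\in[a_0,a]$ define
\begin{equation}\label{eq:params}
\begin{gathered}
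\omega(t)=\nu''(t)\zeta+\frac1\zeta,\qquad\Delta(t)=\omega(t)-2\alpha(t)=\frac{(1-\alpha(t)\zeta)^2}\zeta,\\
\Psi(t)=\frac{a_0}{\Delta(a_0)}+\frac32\int_{a_0}^t\frac{ds}{\Delta(s)},\qquad\theta(t)=4\alpha'(t)-\frac1{\Psi(t)} .
\end{gathered}
\end{equation}
Call $x\in\Sp(t)$ \emph{$\eta$-controlled} if $\nabla^2h(x)\le\omega(t)+\theta(t)xx^T+\eta$.

\begin{prop}\label{prop:ascent}
For every $\eta>0$, w.o.p.\ $\cA_\eta(a)$ contains an $\eta$-controlled point.
\end{prop}

\begin{proof}
On $\Sp(a_0)$ we have $xx^T/\Psi(a_0)\le\Delta(a_0)$. So by \eqref{eq:taylor}, for any $\eta>0$ the maximizer on $\Sp(a_0)$ is $\eta$-controlled w.o.p. We prove the following step for all small $\tau$ and all $t\in[a_0,a-\tau]$.

\smallskip
\emph{For every $\epsilon>0$ there is $\eta>0$ such that, w.o.p., for each $\eta$-controlled $m\in\Sp(t)$ there is an $\epsilon$-controlled $x\in\Sp(t+\tau)$ with $h(x)\ge h(m)+\alpha(t)\tau-\epsilon$.}
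\smallskip

Apply the step $(a-a_0)/\tau$ times, choosing the tolerances backwards. Since $E'=\alpha$, the total loss of energy is $O(\tau)$ plus the tolerances. The proposition follows.

To prove the step, fix $m$ and condition on $\mathcal F$. Assume that $m$ is $2\eta$-controlled, that $\|\nabla^2h(m)\|\le L$, and that the spectral distribution of $\bS$ is $\eta^2$-close to the semicircle law. Functions without an argument are evaluated at $t$. The spectral subspace of $\bS$ for $[2\alpha-\eta,2\alpha+\eta]$ has dimension of order $N$. Take an $\mathcal F$-measurable $w$ in it, with $|w|^2=\tau$, orthogonal to $h_1(\sqrt t)$, $h_1'(\sqrt t)$ and $h_1''(\sqrt t)$. Put $x=m+w$.

By (G1), w.o.p.\ $h(x)=h(m)+\alpha\tau+o_\eta(1)$. Differentiating \eqref{eq:dec} and \eqref{eq:dec2}, and using $\bS w=2\alpha w+o_\eta(1)$ and $2\nu'''/\alpha=4\alpha'$, we get
\[
\nabla^2h(x)=\nabla^2h(m)+\frac{\tau\nu''''}\alpha mm^T+4\alpha'(mw^T+wm^T)+\nabla^2\tilde Z(x)+o_\eta(1).
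\]
Consider $\nabla^2\tilde Z(x)$ in blocks along $\Pi\oplus\Pi^\perp$. Its $\Pi$ block is $o_\eta(1)$ w.o.p. Its other blocks are matrices $Y$ and $W$ as in Lemma \ref{lem:block}, with $v=\nu''(t+\tau)-\nu''(t)$. Differentiating $\partial_v\tilde K$, we find in the basis $(e,\bar w)$
\[
\Sigma-vI=\begin{pmatrix}t\tau\chi+O(\tau^2)&O(\tau^{3/2})\\O(\tau^{3/2})&O(\tau)\end{pmatrix}.
\]
Note that $\omega(t+\tau)=\omega+v\zeta$. By Lemma \ref{lem:block}, $x$ is $o_\eta(1)$-controlled w.o.p., provided that
\begin{equation}\label{eq:need}
\nabla^2h(m)-\omega+\frac{\tau\nu''''}\alpha mm^T+4\alpha'(mw^T+wm^T)-\theta(t+\tau)xx^T+\zeta(\Sigma-vI)\le o_\eta(1),
\end{equation}
where the last term acts on $\Pi$.

The matrix $\nabla^2h(m)-\omega-\theta mm^T$ is at most $2\eta$, and $\bar w$ is an approximate eigenvector of it with eigenvalue $-\Delta$. It is therefore at most $-\Delta\bar w\bar w^T+o_\eta(1)$. Also $\theta'=(\nu''''+\chi)/\alpha+\Psi'/\Psi^2$. So, up to $o_\eta(1)$, the left side of \eqref{eq:need} is bounded by the following matrix on $\Pi$:
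\[
\begin{pmatrix}-t\tau\big[\Psi'/\Psi^2+(1/\alpha-\zeta)\chi\big]+O(\tau^2)&\sqrt{t\tau}/\Psi+O(\tau^{3/2})\\\sqrt{t\tau}/\Psi+O(\tau^{3/2})&-\Delta+O(\tau)\end{pmatrix}.
\]
We have $(1/\alpha-\zeta)\chi\ge0$ and $\Delta\Psi'=3/2>1$. Hence this matrix is negative definite for small $\tau$, uniformly in $t$, and \eqref{eq:need} holds.

For any fixed $k$ we can choose $k$ orthogonal vectors $w$ as above. With conditional probability at least $1/2$, all of them satisfy the conclusion of the step with $\epsilon/3$ in place of $\epsilon$. Given $D$, take $k$ large. By Lemma \ref{lem:boost}, with conditional probability at least $1-e^{-DN}$ one of them satisfies it with $\epsilon/2$. As $D$ is arbitrary, a union bound gives this at all points of a fine net of $\Sp(t)$ that meet our assumptions. By (F1) and (F3), w.o.p.\ every $\eta$-controlled point is close to such a net point.
\end{proof}

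\section{Moments computations on a thin section}\label{sec:moments}

Keep $a_0$ fixed, let $\delta>0$ be small, and take $t=a=Q-\delta$ in Section \ref{sec:sections}. Set
\[
A=\nu''(a),\quad B=\nu''(Q),\quad M=\frac{\nu'(Q)-\nu'(a)}\delta,\quad A'=\nu'''(a)>0 .
\]
On $[a,Q]$ the concave function $1/\alpha$ lies above its chord. Integrating the inverse squares gives
\begin{equation}\label{eq:M}
0\le\sqrt{AB}-M=O(\delta^2).
\end{equation}
Equality occurs when $1/\alpha$ is affine. To cover that case too, we use a slight tilt. Given $\bS$, the matrix $\partial_s\nabla_w^2Z(\sqrt a,0)$ is its conditional mean plus $\sqrt{A'+a\chi(a)}\,\bU$, where $\bU$ is $\mathrm{GOE}(1)$ and independent of $Z(\sqrt a,\cdot)$. Thus
\[
\E[Z(s,w)\mid\bU]=\tfrac12\vartheta(s)\,w\cdot\bU w,\qquad\vartheta(\sqrt a)=0,\quad\vartheta'(\sqrt a)=\sqrt{A'+a\chi(a)}>0,
\]
where $\vartheta$ is smooth, uniformly in $\delta$. Define $\mu$ and $\ell$ by
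\begin{equation}\label{eq:mu}
\mu=2\sqrt A+\ell(B-A)+\frac{\delta^5\vartheta'(\sqrt a)}{2\sqrt a},\qquad\ell=\frac\mu{M+B}.
\end{equation}
Without the last term in the first equation, $\mu-2\sqrt B$ would equal $2(\sqrt B-\sqrt A)(\sqrt{AB}-M)/(M+A)$. So \eqref{eq:M} gives
\begin{equation}\label{eq:gap}
0<\mu-2\sqrt B=O(\delta^3),\qquad\ell=\frac{2\sqrt A}{M+A}+O(\delta^5).
\end{equation}
Let $\cW$ be the set of $w\perp e$ with $|w|^2=\delta$ such that
\[
\nabla_wZ(\sqrt a,w)=\mu'w\ \text{ for some }|\mu'-\mu|\le\iota_N,\qquad|\bar w\cdot\bU\bar w-\delta^4|\le\iota_N,
\]
where $\iota_N\to0$ slowly enough.

Without the tilt, the matching of two moments at a given radial derivative is due to Belius and Schmidt \cite{BS}. We need a quantitative form, which we prove directly.

\begin{lem}\label{lem:moments}
There is $c_0>0$ such that for small $\delta$ we have $\E|\cW|=e^{N\Theta+o(N)}$ with $\Theta\ge c_0\delta^3$. For each fixed $r_0\in[0,1)$,
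\[
\E\#\{(w,w')\in\cW^2:|\bar w\cdot\bar w'|\ge r_0\}\le e^{N(2\Theta-c_0\delta^3r_0^2)+o(N)} .
\]
\end{lem}

\begin{proof}
The field $\bar w\mapsto Z(\sqrt a,\sqrt\delta\,\bar w)$ is a non-pure spherical model. The derivative of its mixture, normalized to equal $1$ at $1$, is
\[
f(r)=\frac{\nu'(a+\delta r)-\nu'(a)}{\delta M},\qquad p:=f'(1)=\frac BM=1+\tau,\quad\tau\asymp\delta .
\]
Ignore the condition on $\bU$ at first. We use the moment formulas of \cite[Theorems 5 and 6]{BSZ}, maximized over the energies. Let $\Omega$ be the logarithmic potential of the semicircle law on $[-2,2]$. The first moment has exponent
\[
\Theta_1=\frac12+\frac12\log p-\frac{\mu^2}{2(M+B)}+\Omega\Big(\frac\mu{\sqrt B}\Big).
\]
The mean number of pairs with overlap in an interval $I\subset(-1,1)$ has exponent at most $\sup_I\Theta_2$, where
\[
\Theta_2(r)=2\Theta_1-\frac12\log\frac{1-f^2}{1-r^2}+\frac{\mu^2}M\Big(\frac1{1+p}-\frac1{V(r)}\Big),
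\]
\[
V(r)=1+p+r(f+rf')-\frac{(1-r^2)(f+rf')^2}{1-rf+(1-r^2)f'} .
\]
In the notation of \cite{BSZ}, $V$ is the normalized sum $\Sigma_{X,11}+\Sigma_{X,12}$.

For $y\ge2$ we have $\Omega(y)=y^2/4-1/2+O((y-2)^{3/2})$ as $y\to2$. By \eqref{eq:gap},
\[
\Theta_1=\frac12\log p-\frac{p-1}{p+1}+O(\delta^4)=\frac{\tau^3}{24}+O(\delta^4).
\]
We claim that
\begin{equation}\label{eq:theta2}
\Theta_2(r)\le2\Theta_1-c\tau^3r^2\quad\text{for all }|r|<1 .
\end{equation}
Put $F=f(r)/r$ and $z=r^2(1-F)/(1-r^2)$. Uniformly in $r$,
\[
1-F=(1-r)(\tau+O(\tau^2)),\qquad1-f'=\tau(1-2r)+O(\tau^2),\qquad z=\frac{r^2(\tau+O(\tau^2))}{1+r}.
\]
Algebra gives $V(r)=1+p+z(F+f')/(1+f'+z)$ and $(1-f^2)/(1-r^2)=1+z(1+F)$. Therefore
\[
\Theta_2-2\Theta_1=\frac{\lambda D_0}{D_1}\,y-\operatorname{artanh}y,\qquad y=\frac z{D_0},
\]
where
\[
D_0=\frac2{1+F}+z,\qquad D_1=\frac{1+f'+z}{F+f'}+\frac z{1+p},\qquad\lambda=\frac{\mu^2}{M(1+p)^2}=1-\frac{\tau^2}4+O(\tau^3).
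\]
Using $(1+f')(1+F)-2(F+f')=(1-F)(1-f')$, we obtain
\[
D_1-\lambda D_0=\Big[\frac{\tau^2}4(2-3r+2r^2)+O(\tau^3)\Big]+z\Big[\frac\tau4(1-3r)+O(\tau^2)\Big].
\]
For $r\le0$ both brackets are at least $c\tau^2$, so $D_1\ge(1+c\tau^2)\lambda D_0$. For $r\ge0$ we have $D_0=1+O(\tau)$ and
\[
D_1\Big(1+\frac{y^2}3\Big)-\lambda D_0=\tau^2\Big[\frac{2-r-r^3}{4(1+r)}+\frac{r^4}{3(1+r)^2}\Big]+O(\tau^3)\ge c\tau^2 .
\]
Since $\operatorname{artanh}y\ge y+y^3/3$, in both cases $\lambda D_0y/D_1\le(1-c\tau^2)\operatorname{artanh}y$, after decreasing $c$. As $y\ge c\tau r^2$, this proves \eqref{eq:theta2}.

The matrix $\bU$ is independent of these critical points. Its condition has probability $e^{-N\delta^8/4+o(N)}$ at one point. At two points with overlap $r$ it has probability at most $e^{-N\delta^8/(2+2r^2)+o(N)}$. So $\Theta=\Theta_1-\delta^8/4$. Splitting $(-1,1)$ into short intervals, pairs with overlap near $r$ have exponent at most $2\Theta-(c\tau^3-\delta^8/2)r^2$. The pairs with $w'=\pm w$ contribute at most $2\E|\cW|$.
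\end{proof}

For a finite set of vectors, let $\pi(r)$ be the proportion of ordered pairs with $|\bar w\cdot\bar w'|\ge r$. Call a nonempty set \emph{$k$-spread} if
\[
\pi(1/k)\le1/N\quad\text{and}\quad\pi(1/2)\le e^{-c_0\delta^3N/8}.
\]
For large $N$, any subset holding a twentieth of a $k$-spread set contains $k$ nearly orthogonal vectors. Indeed, $k$ vectors drawn from it at random are nearly orthogonal with positive probability.

Apply Lemma \ref{lem:moments} with $r_0=0$ and the Paley--Zygmund inequality, and with $r_0=1/k$ and $r_0=1/2$ and Markov's inequality. For every fixed $k\ge2$ we get
\begin{equation}\label{eq:PZ}
\PP\Big\{|\cW|\ge\tfrac12\E|\cW|,\text{ and every subset holding half of $\cW$ is $k$-spread}\Big\}\ge e^{-o(N)} .
\end{equation}

\section{Stable maxima on sections}\label{sec:stable}

Let $\mu_1=(\mu+2\sqrt B)/2<\mu$, and define $\zeta<B^{-1/2}$ by $B\zeta+1/\zeta=\mu_1$. We use this $\zeta$ in \eqref{eq:params}, and write $\omega=\omega(a)$ and $\theta=\theta(a)$. Note that $\omega>2\sqrt A$ and $\omega+(B-A)\zeta=\mu_1$. The following quantity will bound the Schur complement in the transversal direction.

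\begin{lem}\label{lem:sign}
For small $\delta$,
\[
\mathcal T:=\delta\theta+\ell(2A-\delta A')+\zeta\Big(B-\delta A'-\frac{A^2}M\Big)-\mu_1<0 .
\]
\end{lem}

\begin{proof}
Write $\alpha=\sqrt A$, $d=\delta A'/A$ and $B=A(1+d+d_2)$, where $d_2=O(\delta^2)$. Then $M=A(1+d/2+d_2/3)+O(\delta^3)$. By \eqref{eq:gap},
\[
\alpha\ell=1-d/4+O(\delta^2),\qquad\alpha\zeta=1-d/2+O(\delta^{3/2}),\qquad\mu_1=\ell(M+B)+O(\delta^3).
\]
Recall that $\theta=2A'/\alpha-1/\Psi(a)$. Up to errors $O(\delta^{5/2})$, the quantity $\mathcal T+\delta/\Psi(a)$ is the sum of
\begin{align*}
\delta A'(2/\alpha-\ell-\zeta)&=\alpha\cdot\tfrac34d^2,\\
\ell(2A-B-M)&=\alpha\big(-\tfrac32d-\tfrac43d_2+\tfrac38d^2\big),\\
\zeta(B-A^2/M)&=\alpha\big(\tfrac32d+\tfrac43d_2-d^2\big).
\end{align*}
This sum is $\alpha d^2/8$. As $\delta\to0$, the term $a_0/\Delta(a_0)$ stays bounded, while
\[
\int_{a_0}^a\frac{\zeta\,dt}{(1-\alpha(t)\zeta)^2}\sim\frac1{\alpha'(a)(1-\alpha(a)\zeta)}\sim\frac{4\delta}{\alpha d^2}.
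\]
So $\delta/\Psi(a)\sim\alpha d^2/6$, and $\mathcal T\sim-\alpha d^2/24$.
\end{proof}

From now on $\delta$ is fixed and small. Put $E_\delta=E(a)+\ell\delta M$. By \eqref{eq:frsb} and \eqref{eq:gap}, $E_\delta=E(Q)+O(\delta^3)$. Define the \emph{defect} of $x\in\Sp(Q)$ by
\[
\dft(f,x)=\max\big\{|\nabla f(x)-\mu x|,\ \lambda_{\max}(\nabla^2f(x)|_{x^\perp})-\mu_1,\ E_\delta-f(x)\big\}.
\]
Call a symmetric matrix \emph{$\eta$-regular} if each of its ordered eigenvalues is within $\eta$ of the corresponding quantile of the semicircle law of variance $A$. Call $m\in\cA_\eta(a)$ \emph{$\eta$-admissible} if it is $\eta$-controlled, $|\nabla h(m)-2\sqrt A\,m|\le\eta$, and $\bS(m)$ is $\eta$-regular. Finally, let $n_\delta=\lceil e^{c_0\delta^3N/10}\rceil$.

\begin{prop}\label{prop:section}
For every $\epsilon>0$ there is $\eta>0$ such that w.o.p.\ the following holds. Within distance $2\sqrt\delta$ of every $\eta$-admissible point there are $n_\delta$ points $x\in\Sp(Q)$, at mutual distances at least $\sqrt\delta$, with $\dft(h,x)\le\epsilon$.
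\end{prop}

\begin{proof}
Fix $m=\sqrt a\,e$. Condition on values of $(h_0,h_1,\bS)$ for which $m$ is $2\eta$-admissible and $|h_0''|$, $|h_1'|$, $|h_1''|$ are at most $L$ at $\sqrt a$. We show that if $\eta$ is small, then for every $D$ the required points exist on the section through $m$ with conditional probability at least $1-e^{-DN}$. A union bound over a fine net, together with (F1), then proves the proposition.

\emph{Step 1: an auxiliary field.} Let $Z^\circ$ be an unconditioned copy of $Z$, with associated objects $\bS^\circ$, $\tilde Z^\circ$, $\bU^\circ$ and $\cW^\circ$. Let $O=O(\bS^\circ)$ be an orthogonal map that fixes $e$ and sends an ordered eigenbasis of $\bS$ to one of $\bS^\circ$. Define
\[
h^\circ(se+w)=h_0(s)+Oh_1(s)\cdot w+Z^\circ(s,w).
\]
The field $\tilde Z^\circ\circ O$ has the law of $\tilde Z$, so we may use it to realize the conditional law of $h$. Let $\mathcal R$ be the event that $\bS^\circ$ is $\eta$-regular, which holds w.o.p. On $\mathcal R$ we have $\|O^T\bS^\circ O-\bS\|\le3\eta$. By \eqref{eq:dec2},
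\begin{equation}\label{eq:couple}
\|h^\circ\circ O-h\|_{C^2}\le C\eta\quad\text{on }\mathcal R .
\end{equation}
In particular, on $\mathcal R$ the point $m$ is $C\eta$-admissible for $h^\circ$.

Put $b=Oh_1'(\sqrt a)$. Call $w$ \emph{generic} if $\mathcal R$ holds and the inner products of $\bar w$ with the three vectors
\[
b,\qquad Oh_1''(\sqrt a),\qquad(\omega-\bS^\circ)^{-1}b
\]
are at most $\eta$ in absolute value. On $\mathcal R$ these vectors have bounded norms. Call $w\in\cW^\circ$ \emph{bad} if it is generic and $\dft(h^\circ,m+w)>\epsilon/3$.

\emph{Step 2: bad points are rare.} We claim that, for small $\eta$, the mean number of bad points is at most $e^{N(\Theta-c)}$ for some $c>0$.

In the Kac--Rice formula at $x=m+w$, we condition on $\nabla_{\Pi^\perp}Z^\circ(x)=0$, on $\partial_rZ^\circ(x)=\mu'\sqrt\delta$, and on $\bar w\cdot\bU^\circ\bar w$. The Hessian along the section is $\nabla^2_{\Pi^\perp}Z^\circ(x)-\mu'$. By (G1)--(G3) it is a shifted $\mathrm{GOE}(B)$ matrix under this conditioning. Since $\mu>2\sqrt B$, the $L^2$ and $L^1$ norms of its determinant agree up to a factor $e^{o(N)}$; see \cite[Section 10]{BSZ}. By Cauchy--Schwarz, it suffices to show that the conditional probability of $w$ being bad is exponentially small.

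By Gaussian regression, the conditional mean of $Z^\circ$ on $\Pi$ is, up to $o(1)$,
\[
\bar Z(s,r)=\frac{\ell r}{\sqrt\delta}\Big[\nu'(s\sqrt a+r\sqrt\delta)-\nu'(s\sqrt a)\Big]+\frac{\delta^4}2\vartheta(s)r^2 .
\]
W.o.p.\ the value and the first two derivatives of $Z^\circ|_\Pi$ at $x$ are within $o_\eta(1)$ of those of $\bar Z$. At $x$ we have $\bar Z=\ell\delta M$, and $\partial_s\bar Z=\sqrt a(\mu-2\sqrt A)$ by \eqref{eq:mu}. So for generic $w$,
\[
h^\circ(x)\ge E_\delta-o_\eta(1),\qquad\nabla h^\circ(x)=\mu x+o_\eta(1).
\]

It remains to bound the Hessian on $x^\perp=\mathbb Ru\oplus\Pi^\perp$, where $u=-\sqrt\delta\,e+\sqrt a\,\bar w$ and $|u|^2=Q$. Let $b_\perp$ and $\varrho$ be the projections of $b$ and $\bS^\circ\bar w$ on $\Pi^\perp$. Let $S$ be the compression of $\bS^\circ$ to $\Pi^\perp$. For generic $w$, the blocks of $\nabla^2h^\circ(x)$ are as follows.
\begin{itemize}
\item The entry in the direction $u$ is $\delta h_0''(\sqrt a)+u\cdot\nabla^2\bar Zu+o_\eta(1)$. Differentiation gives
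\[
u\cdot\nabla^2\bar Zu=a\ell(2A-\delta A')+O(\delta^4).
\]
\item The $\Pi^\perp$ block is $S+W$. By (G3), $W$ is $\mathrm{GOE}(B-A)$ and independent of $S$.
\item The off-diagonal block is $-\sqrt\delta\,b_\perp+y$, where $y=\partial_u\nabla_{\Pi^\perp}Z^\circ(x)$.
\end{itemize}
Before conditioning, a coordinate of $\sqrt N\,(y,\nabla_{\Pi^\perp}Z^\circ(x))$ has variances $BQ-\delta(A+aA')$ and $\delta M$, and covariance $\sqrt{a\delta}\,A$, by (G2). So after conditioning, the coordinates of $y$ have variance $\Sigma_y/N$, where
\[
\Sigma_y=\delta(B-A)+a\big(B-\delta A'-A^2/M\big).
\]

The vector $b$ depends on $\varrho$, which is correlated with $y$. The pair $(y,\varrho)$ has i.i.d.\ centered Gaussian coordinates and is independent of $(S,W)$ and of $Z^\circ|_\Pi$. Write $y=\lambda\varrho+Y$ with $Y$ independent of $\varrho$, and correspondingly $\Sigma_y=\lambda^2\Sigma_\varrho+\Sigma_Y$. Then $(Y,W)$ is independent of $\bS^\circ$, $b$ and $Z^\circ|_\Pi$.

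Let $R=(\omega-S)^{-1}$, which is positive and bounded on $\mathcal R$. For generic $w$ we have three estimates.
\begin{enumerate}
\item[(i)] $\varrho\cdot R\varrho=\zeta\Sigma_\varrho+o_\eta(1)$ outside an exponentially unlikely event, because $\varrho$ is independent of $S$.
\item[(ii)] $\varrho\cdot Rb_\perp=o_\eta(1)$. Indeed, by block inversion,
\[
\bar w\cdot(\omega-\bS^\circ)^{-1}b=\big(\bar w\cdot(\omega-\bS^\circ)^{-1}\bar w\big)\big(\bar w\cdot b+\varrho\cdot Rb_\perp\big),
\]
and the first factor on the right is bounded below.
\item[(iii)] $h_0''(\sqrt a)+b_\perp\cdot Rb_\perp\le\omega+a\theta+o_\eta(1)$. To see this, restrict the inequality saying that $m$ is controlled to $\mathbb Re\oplus\Pi^\perp$, and take a Schur complement.
\end{enumerate}
Put $T=u\cdot\nabla^2h^\circ(x)u-\mu_1Q$ and $V=-\sqrt\delta\,b_\perp+\lambda\varrho$. The three estimates give
\begin{align*}
T+\zeta\Sigma_Y+V\cdot RV&\le\delta(\omega+a\theta)+a\ell(2A-\delta A')+\zeta\Sigma_y-\mu_1Q+O(\delta^4)+o_\eta(1)\\
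&=a\mathcal T+O(\delta^4)+o_\eta(1).
\end{align*}
This is negative for small $\eta$, since $\mathcal T\le-c\delta^2$ by the proof of Lemma \ref{lem:sign}. We may therefore apply Lemma \ref{lem:block} to $(Y,W)$, with $j=1$ and $v=B-A$. It gives $\nabla^2h^\circ(x)|_{x^\perp}\le\mu_1+o_\eta(1)$ w.o.p., which proves the claim.

\emph{Step 3: conclusion.} Now $\eta$ is fixed, and $k$ is any large integer. By Step 2 and Markov's inequality, w.o.p.\ there are fewer than $\frac1{40}\E|\cW^\circ|$ bad points. So with probability $e^{-o(N)}$ this occurs together with $\mathcal R$ and the event in \eqref{eq:PZ}.

On this intersection, by \eqref{eq:bessel}, each of the three conditions for genericity fails on less than a twentieth of $\cW^\circ$. Hence at least half of $\cW^\circ$ is generic and not bad. By \eqref{eq:couple}, with conditional probability at least $e^{-N}$ there is a $k$-spread set of vectors $w$ with $\dft(h,m+w)\le\epsilon/2$.

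Apply Lemma \ref{lem:boost} to this event, with $k$ so large that $C_D/\sqrt k\le\epsilon/2$. With conditional probability at least $1-e^{-DN}$, there is a $k$-spread set on all but a twentieth of which $\dft(h,m+w)\le\epsilon$. By Tur\'an's theorem, these vectors include at least $\frac14e^{c_0\delta^3N/8}\ge n_\delta$ whose pairwise overlaps are below $1/2$. Their mutual distances exceed $\sqrt\delta$.
\end{proof}

\section{Proofs of the main results: Theorems \ref{thm:main}, \ref{thm:support} and \ref{thm:valleys}}

\subsection{Proof of Theorem \ref{thm:main}}
Let $\delta=\rho^2/16$ and $\kappa=(\mu-\mu_1)/2$, and let $\epsilon>0$ be small. Define
\[
\Phi(f,x)=\inf\ \max_{j\le n_\delta}\dft(f,x_j).
\]
The infimum is over families of $n_\delta$ points of $\Sp(Q)$ that lie within $3\sqrt\delta$ of $x$ and have mutual distances at least $\sqrt\delta$. This is an observable. Let $\eta$ be given by Proposition \ref{prop:alike} for $\epsilon$.

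For any $\eta'>0$, an $\eta'$-admissible point $m$ exists w.o.p. Indeed, take the point of Proposition \ref{prop:ascent} with a much smaller tolerance. The condition on its gradient is \eqref{eq:taylor}. The regularity of $\bS(m)$ follows from (F3) and the norm bound in Proposition \ref{prop:alike}, applied on $\Sp(a)$.

We extend $m$ to $\Sp(Q)$ as in \cite{Salg}. By (F3), at a point $x\in\Sp(t)$ we can choose $w\perp x,m$ with
\[
|w|^2=\tau,\qquad w\cdot\nabla h(x)\ge0,\qquad w\cdot\nabla^2h(x)w\ge(2\alpha(t)-\eta')\tau .
\]
Then $h(x+w)\ge h(x)+\alpha(t)\tau-\eta'\tau-L\tau^{3/2}$. Start at $m$ and take $\delta/\tau$ such steps. If $\eta'$ and $\tau$ are small, we arrive at some $x\in\cA_\eta(Q)$ with $|x-m|=\sqrt\delta$. By Proposition \ref{prop:section}, $\Phi(h,x)\le\epsilon$.

Proposition \ref{prop:alike} now shows that w.o.p.\ $\Phi(h,\cdot)\le3\epsilon$ on all of $\cA_\eta(Q)$. By (F4), each point of defect at most $4\epsilon$ is within $8\epsilon/\kappa$ of a $\kappa$-stable maximum. For small $\epsilon$, these maxima lie within $4\sqrt\delta=\rho$ of the given near-ground state. Their mutual distances are at least $\sqrt\delta/2=\rho/8$, and their energies are at least $E_\delta-\delta^3\ge E(Q)-C\rho^6$. There are $n_\delta\ge\exp(c\rho^6N)$ of them.\qed

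\subsection{Proof of Theorem \ref{thm:support}}
The assertion about countably many $\beta$ follows from Lemma \ref{lem:var}. Put $Q=q_\beta$. We first check that for every $\rho>0$ and all small $\eta$, w.o.p.
\begin{equation}\label{eq:dense}
\text{every point of $\cA_\eta(Q)$ is within $\rho$ of a non-degenerate local maximum.}
\end{equation}
For full-RSB $Q$ this is contained in Theorem \ref{thm:main}. For any $Q$, \cite[Proposition 1.2]{Se} states that w.o.p.\ all $x\in\cA_\eta(Q)$ satisfy
\[
|\nabla h(x)-\mu_Qx|=o_\eta(1),\qquad\mu_Q=\nu''(Q)g_Q(Q)+1/g_Q(Q).
\]
If $Q$ is stable then $\mu_Q>2\alpha(Q)$. So \eqref{eq:dense} follows from Proposition \ref{prop:alike} and (F4).

Next, consider the observable on $\Sp(1)$
\[
\Phi(f,\sigma)=\max\{f(m):m\in\Sp(Q),\ \sigma\cdot m=Q\}.
\]
Subag \cite[Proposition 11]{Sfel} proved that if $Q>0$ is in the support of the Parisi measure and $x_*$ maximizes $h$ on $\Sp(Q)$, then $N^{-1}\log G_{N,\beta}(\Band(x_*,\epsilon))\to0$ in probability for every $\epsilon>0$. On this band $\Phi\ge E(Q)-C\epsilon$ w.o.p. By \eqref{eq:conc}, this forces $\liminf\E\Phi(h,\sigma)\ge E(Q)$ for a Gibbs sample $\sigma$. Applying \eqref{eq:conc} again, for every $\eta>0$, w.o.p.
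\begin{equation}\label{eq:center}
\text{there is $m\in\cA_\eta(Q)$ with $\sigma\cdot m=Q$.}
\end{equation}

We bound the number of centers by a standard argument, compare \cite{CDD}. Let $\tilde h$ be an independent copy of $h$, and let $\cA'$ be the subset of $\Sp(Q)$ where $h$ is within $2\eta$ of its maximum. Since $h+\sqrt\eta\,\tilde h$ has the law of $\sqrt{1+\eta}\,h$, we have $\E\max_{\cA'}\tilde h\le C\sqrt\eta$. Let $n$ be the largest size of a $\rho$-separated subset of $\cA'$. Half of such a subset is $\rho/2$-separated modulo sign. Sudakov's inequality therefore gives $\E\sqrt{N^{-1}\log n}\le C\sqrt\eta/\rho+o(1)$.

Given $\epsilon>0$, take $\rho$ small and then $\eta$ small. With probability at least $1-\epsilon$, the set $\cA_\eta(Q)\subset\cA'$ has a $\rho$-net with at most $e^{\epsilon N}$ points. Replace each net point by a local maximum from \eqref{eq:dense}, and call the resulting set $\mathcal C$. Put $\mathcal C=\varnothing$ if any of the events used here fails. The energies on $\mathcal C$ are within $\epsilon$ of $E(Q)$. By \eqref{eq:center}, the bands of width $2\rho\le\epsilon$ around $\mathcal C$ have expected Gibbs mass at least $1-2\epsilon$ for large $N$. Now let $\epsilon=\epsilon_N\to0$ slowly.\qed

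\subsection{Proof of Theorem \ref{thm:valleys}}
(1) By the proof of \eqref{eq:dense}, each $x\in\cA_t(Q)$ has a unique critical point within distance $\rho_0$, and that point is within $\rho_0/10$ of $x$. The map sending $x$ to it is locally constant and fixes critical points. So a component contains at most one critical point, and its highest point is one.

(2) The spherical gradient vanishes at $x_*$. By (F1), w.o.p.\ $\cA_t(Q)$ contains the cap of radius $c\sqrt t$ around $x_*$. Apply Theorem \ref{thm:main} with $\rho=c\sqrt t$.

(3) Apply Theorem \ref{thm:main} with $\rho=\epsilon$ at the point $m$ of \eqref{eq:center}.\qed

\appendix
\section{The variational problem}

For $g$ as in \eqref{eq:CS}, put $\Gamma(s)=\int_s^Q\big(\nu'(t)-\int_0^tg^{-2}\big)dt$, so that $\Gamma''=g^{-2}-\nu''$. Then $g=g_Q$ if and only if $\Gamma'(Q)=0$, $\Gamma\ge0$, and $\Gamma$ vanishes on the support of the measure with distribution function $-g'$. In that case $\{\Gamma=0\}$ is a finite union of closed intervals. See \cite[Theorem 2]{CS} and \cite[Proposition 1.13]{Se}.

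\begin{lem}\label{lem:var}
\begin{enumerate}
\item If $g_Q=1/\alpha$ on $[a_*,Q]$, then $E'=\alpha$ on $[a_*,Q]$.
\item There are at most countably many exceptional $Q$.
\item The map $\beta\mapsto q_\beta$ is injective on $\{\beta:q_\beta>0\}$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The function $\Gamma$ vanishes on $[a_*,Q]$. For $t$ in this interval, the restriction of $g_Q$ to $[0,t]$ satisfies the optimality conditions, so it equals $g_t$. Now differentiate \eqref{eq:CS}.

(2) Let $Q$ be exceptional and $g=g_Q$. It suffices to show that $Q-s$ is stable for all small $s>0$. The point $Q$ is isolated in $\{\Gamma=0\}$, so $g$ is affine on some interval $[q,Q]$. By analyticity and $\Gamma>0$, we have $(1/\alpha-g)(t)\sim c(Q-t)^k$ as $t\uparrow Q$, with $c>0$ and $k\ge1$.

Suppose that $\tilde g=g_{Q-s}$ equals $1/\alpha$ at $Q-s$. Its optimality conditions force $\tilde g\le1/\alpha$ along a sequence increasing to $Q-s$. So its left derivative at $Q-s$ is at least that of $1/\alpha$. Extend $\tilde g$ to $[0,Q]$ along its tangent, and put $d=\tilde g-g$. Then $d_0:=d(Q-s)\asymp s^k$, and $d\ge-Cs^k$ on $[Q-s,Q]$.

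Add the first order optimality conditions for $\tilde g$ against $g$ on $[0,Q-s]$, and for $g$ against $\tilde g$ on $[0,Q]$. This gives
\[
\int_0^{Q-s}(g^{-2}-\tilde g^{-2})\,d\ \le\ \int_{Q-s}^Q(g^{-2}-\nu'')(-d)\ \le\ Cs^{2k+1}.
\]
The integrand on the left is non-negative. Since $d$ is concave on $[q,Q-s]$, either $d\ge d_0/2$ on the last quarter of this interval, or $d\le-d_0/2$ on its first quarter. So the left side is at least $cs^{2k}$, which is impossible for small $s$.

(3) Let $F$ be the distribution function of the Parisi measure, and put $g(t)=\beta\int_t^1F$. By \cite[Proposition 2.1]{T}, the Parisi measure is supported on the maximizers of $s\mapsto\int_0^s\big(\nu'(t)-\int_0^tg^{-2}\big)dt$. As $0<q_\beta<1$, the function $g$ satisfies the optimality conditions on $[0,q_\beta]$. Hence $\beta=g_{q_\beta}(q_\beta)/(1-q_\beta)$.
\end{proof}

\section{Proof of Lemma \ref{lem:block}}\label{app:block}

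Let $R=(\omega+\epsilon/4-S)^{-1}$. For $\eta<\epsilon/8$ we have $0<R\le8/\epsilon$ and $N^{-1}\tr R\le\zeta+o_\eta(1)$. By a Schur complement, the hypothesis gives $T+\zeta\Sigma+V^TRV\le\eta$. Put $V_1=V+Y$. By concentration of Gaussian linear and quadratic forms, w.o.p.\ $T+V_1^TRV_1\le\epsilon/2$. Taking the other Schur complement,
\[
S_1:=S+V_1(\epsilon-T)^{-1}V_1^T\le\omega+\epsilon/4 .
\]
Condition on $Y$, and let $G$ be a standard Gaussian vector. For unit vectors $x,x'$ we have $\E(x\cdot Wx-x'\cdot Wx')^2\le4v|x-x'|^2/N$. The Sudakov--Fernique inequality and completion of the square give
\[
\E\lambda_{\max}(S_1+W)\le\E\max_{|x|=1}\Big\{x\cdot S_1x+2\sqrt{\tfrac vN}\,G\cdot x\Big\}\le\omega+\frac\epsilon2+\frac vN\tr\Big(\omega+\frac\epsilon2-S_1\Big)^{-1}.
\]
The last term is at most $v\zeta+o_\eta(1)$, because $S_1-S$ has rank at most two. By Gaussian concentration, w.o.p.\ $S_1+W\le\omega+v\zeta+\epsilon$. One more Schur complement turns this into the assertion.\qed

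\end{document}
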